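# A Short Proof of Asymptotic Normality for Conditional Shapley Feature Importance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gnasso (2026) states that a cross-fitted estimator of conditional Shapley importance is asymptotically normal and that its sample variance is consistent. We derive both conclusions from Pythagoras' theorem and one second-moment computation, which treats nuisance error, simulation error and variance estimation together. The predictor need not be bounded. Taken literally, the printed statement is false, as we show by example. We prove it with the nuisance rate placed on the conditional means, as in the original argument, and with vanishing simulation variance, which we show to be necessary for bounded predictors. The same computation removes the Lipschitz hypothesis under a fourth moment and gives the correct limit at a fixed simulation budget.

## 1 Introduction

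Shapley values (Shapley, 1953) divide the variance of a prediction among the features that produce it. When features are dependent, those left out of a coalition can be integrated out under their conditional law (Aas et al., 2021). With squared loss, the resulting global importance is a Shapley effect (Owen and Prieur, 2017), also called a conditional SAGE value (Covert et al., 2020). Gnasso (2026) estimates it by cross-fitting a copula sampler. The main result of that paper, its Theorem 1, is a central limit theorem with a consistent variance estimate.

The argument given for that theorem is incomplete. Its second step bounds the nuisance bias by a multiple of $\|f\|_\infty\|\hat v-v\|_{L^2}$, where $f$ is the predictor and $v$ its conditional mean. This gives $o_P(n^{-1/4})$ where $o_P(n^{-1/2})$ is needed. In addition, boundedness of $f$ is not among the hypotheses, and the variance of the simulation is never controlled.

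Complete arguments exist for closely related estimators. Williamson et al. (2021, 2023) show that the bias is of second order for squared loss, and Williamson and Feng (2020) treat Shapley values under differentiability conditions. The shortest route we know to the present theorem is the standard one for cross-fitting (Chernozhukov et al., 2018). It separates an oracle average, an empirical-process term and a bias, and bounds the middle term by a conditional Chebyshev lemma (Kennedy et al., 2020; Kennedy, 2022, Lemma 1). A second conditioning argument then handles the variance estimate, as in Chernozhukov and Shi (2026). Simulation noise has to be accounted for as well.

Our contribution is twofold. First, we shorten that route. Both the mean, scaled by $\sqrt n$, and the standard deviation are Lipschitz in one norm on the vector of scores, and the expected square of that norm can be written down exactly on each fold. No empirical-process term is formed, and neither the variance estimate nor the simulation needs a convergence argument of its own. Conditioning on the training data and using Pythagoras for the bias are ideas from the works above. What we add is their reduction to one computation, a modest saving over an already short argument. Second, we identify the corrections that the printed statement needs, and show that the same computation covers the estimator at a fixed budget.

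Sections 2 and 3 recall the parameter, the printed theorem and the estimator. Section 4 states the results, Section 5 gives counterexamples and Section 6 discusses scope. The whole proof of the main theorem is Section S1 of the supplement.

## 2 Background

### 2.1 The conditional SAGE parameter

Let $X,X_1,\dots,X_n$ be i.i.d. with law $P$ on $\mathbb R^p$, and write $\|\cdot\|$ for the norm of $L^2(P)$. Fix a predictor $f\in L^2(P)$ and a feature $j$. For $S\subseteq[p]$ put $v_S(x)=\mathbb E[f(X)\mid X_S=x_S]$. The pointwise score, called $\Psi_j^{\mathrm{loc}}$ in Gnasso (2026), is

$$
g=\sum_{S\subseteq[p]\setminus\{j\}}w_S\bigl[(f-v_S)^2-(f-v_{S\cup\{j\}})^2\bigr],
\qquad w_S=\frac{|S|!\,(p-|S|-1)!}{p!}. \tag{1}
$$

The weight $w_S$ is the probability that $S$ is the set of predecessors of $j$ in a uniform random permutation, so the weights sum to one. The target is $\Psi_j=\mathbb E\,g(X)$, and $\sigma_j^2=\operatorname{Var}g(X)$.

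### 2.2 The printed theorem

Theorem 1 of Gnasso (2026) asserts conclusion (4) below under four hypotheses.

- **(G1)** $P$ has a continuous density, bounded away from zero on a compact support.
- **(G2)** $f\in L^2(P)$, and a fitted predictor satisfies $\|\hat f_n-f\|=o_P(n^{-1/4})$.
- **(G3)** The fitted copula satisfies $\|\hat C_n-C\|_{L^2}=o_P(n^{-1/4})$.
- **(G4)** $0<\sigma_j^2<\infty$, and the score (1) is locally Lipschitz as a function of $(v_S)$.

The proof there evaluates $f$ itself, and uses (G3) as an $o_P(n^{-1/4})$ rate for the fitted conditional means. We follow it on both points. Section 5 shows that the literal alternatives fail.

## 3 Methods

### 3.1 Cross-fitted scores

Fix $K\ge2$ and folds $\mathcal I_1,\dots,\mathcal I_K$ of sizes $n_k\asymp n$. For a random split, relabel the observations. The data outside fold $k$ supply fitted laws for $X_{-S}$ given $X_S$. Let $\hat v_S^{-k}$ be the mean of $f$ under the fitted law, a function of $x_S$ only. Let $\hat g_k$ be (1) with $\hat v^{-k}$ in place of $v$, and let $\mathbb E_k$ denote expectation given the data outside fold $k$.

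For $i\in\mathcal I_k$, draw $M$ uniform permutations, with predecessor sets $S_1,\dots,S_M$. For $T=S_m$ and for $T=S_m\cup\{j\}$, draw two batches of $B/2$ points from the fitted law given $(X_i)_T$. If $a$ and $b$ are the batch averages of $f$, set $\hat\delta_{m,T}=(f(X_i)-a)(f(X_i)-b)$. The simulated score is

$$
W_i=\frac1M\sum_{m=1}^M\bigl(\hat\delta_{m,S_m}-\hat\delta_{m,S_m\cup\{j\}}\bigr).
$$

All permutations and batches are drawn independently, afresh for each observation. We write $M=\infty$ for the exact plug-in score $W_i=\hat g_k(X_i)$.

For $z\in\mathbb R^n$, let $\bar z$ be its average and $\operatorname{sd}(z)^2=n^{-1}\sum_i(z_i-\bar z)^2$. The estimators are

$$
\hat\Psi_j=\bar W,\qquad \hat\sigma_j=\operatorname{sd}(W).
$$

### 3.2 Nuisance and simulation errors

The two batches are independent, and $S_m$ has law $(w_S)$. Hence, given the data outside fold $k$,

$$
(X_i,W_i)_{i\in\mathcal I_k}\ \text{are i.i.d.},\qquad \mathbb E_k[W_i\mid X_i]=\hat g_k(X_i). \tag{2}
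$$

The main proof uses nothing else about the simulation. We measure the two sources of error by

$$
\varepsilon_k=\max_S\|\hat v_S^{-k}-v_S\|,\qquad
\nu_k=\mathbb E_k\bigl[(W_i-\hat g_k(X_i))^2\bigr]\quad(i\in\mathcal I_k). \tag{3}
$$

## 4 Theory

The following conditions are imposed for every fold.

**Assumption 1** (Moments). $f\in L^2(P)$ and $0<\sigma_j^2<\infty$.

**Assumption 2** (Nuisance rate). $\varepsilon_k=o_P(n^{-1/4})$.

**Assumption 3** (Lipschitz score). For some constant $L$, $\|\hat g_k-g\|\le L\varepsilon_k$ with probability tending to one.

**Assumption 4** (Simulation error). $\nu_k=o_P(1)$.

Assumptions 1–3 come from (G2)–(G4), with (G3) read as in Section 2.2 and the unspecified norms of (G4) taken to be $L^2(P)$. Assumption 4 holds trivially for the plug-in score, which is how the score is defined at the start of the original proof. Condition (G1) is not needed.

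### 4.1 Asymptotic normality and coverage

**Theorem 1** (Asymptotic normality). *Under Assumptions 1–4,*

$$
\sqrt n\,(\hat\Psi_j-\Psi_j)\xrightarrow{d}\mathcal N(0,\sigma_j^2),
\qquad \hat\sigma_j^2\xrightarrow{P}\sigma_j^2. \tag{4}
$$

*Sketch.* Compare $W$ with the i.i.d. scores $g(X_i)$ in the norm given by $N(z)^2=n\bar z^2+n^{-1}\sum_i z_i^2$. On fold $k$, the conditional expectation of the squared distance is at most $n\varepsilon_k^4+2L^2\varepsilon_k^2+2\nu_k$, which tends to zero. Both conclusions therefore transfer from the i.i.d. scores. Section S1 gives the full proof. ∎

*Remark 1* (Coverage). By Slutsky's lemma, the interval $\hat\Psi_j\pm z_{1-\alpha/2}\hat\sigma_j/\sqrt n$ has limiting coverage $1-\alpha$. This is the conclusion of Theorem 2 of Gnasso (2026).

The meaning given to the Lipschitz clause matters only for heavy-tailed predictors.

**Theorem 2** (No Lipschitz condition). *If $\mathbb Ef(X)^4<\infty$, then (4) holds under Assumptions 1, 2 and 4 alone.*

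*Sketch.* Truncate $f$ at $n^{1/4}$. The score error splits into a centered part that is small in $L^2$ and a part that is $o_P(n^{-1/2})$ in $L^1$. Both are negligible in the norm $N$. See Section S2. ∎

*Remark 2.* Convergence of the fitted score in $L^2$ is usually a separate hypothesis, as in condition (B2′) of Williamson et al. (2023) and condition (C2) of Zhao and Williamson (2026). In Theorem 2 the fitted score need not even belong to $L^2$.

### 4.2 Copula densities and fixed budgets

We now suppose that $|f|\le M_f$, as the original proof does. Let $d_S^{-k}(x_S)$ be the total-variation distance between the fitted and true conditional laws given $X_S=x_S$. Put $\eta_k=\max_S\int d_S^{-k}\,dP$.

**Proposition 1** (Checking the assumptions). *Let $|f|\le M_f$.*

*(i) Assumption 3 holds with $L=8M_f$, and $\nu_k\le64M_f^4/M$.*

*(ii) Assume (G1). Let the sampler use the true marginals and a copula density $\hat c_k$ that vanishes wherever the true copula density $c$ does. Then, for a constant $\kappa$ depending only on $P$,*

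$$
\eta_k\le\kappa\|\hat c_k-c\|_{L^2[0,1]^p},\qquad
\varepsilon_k\le2M_f\kappa\|\hat c_k-c\|_{L^2[0,1]^p}.
$$

*(iii) Under Assumption 2, $\hat\sigma_j^2=\sigma_j^2+\sum_k(n_k/n)\nu_k+o_P(1)$. In particular, Assumption 4 is then necessary for (4).*

The proof is in Section S3. In the setting of (ii), the printed conclusion thus holds when (G3) refers to copula densities and $M\to\infty$, however slowly and for any $B$. If the budget stays fixed, only the variance changes.

**Theorem 3** (Fixed budget). *Let $|f|\le M_f$, fix $M$ and $B$, and suppose that Assumptions 1 and 2 hold and that $\eta_k=o_P(1)$ for every $k$. Then (4) holds with $\sigma_j^2$ replaced in both places by $\sigma_j^2+\tau_B^2/M$. Here $\tau_B^2$ is the value of $\nu_k$ for the true sampler with one permutation. The interval of Remark 1 keeps its limiting coverage.*

*Sketch.* Couple the fitted sampler to the true one, and repeat the proof of Theorem 1 against the scores simulated from the true sampler. See Section S4. ∎

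*Remark 3.* Zhang and Janson (2020) prove validity at a fixed number of conditional draws for a related method with a known sampler. Reyero Lobo et al. (2025) note the accompanying loss of efficiency for total Sobol indices.

## 5 Counterexamples

Let $X$ be uniform on $[0,1]^2$ and take $j=2$. In Examples A–C, $f(x)=x_2$, so that

$$
g(x)=(x_2-\tfrac12)^2,\qquad\Psi_2=\tfrac1{12},\qquad\sigma_2^2=\tfrac1{180}.
$$

Condition (G1) holds, and by Proposition 1(i) the score is Lipschitz over the conditional means of all samplers.

*Example A: a rate on the copula distribution function.* Let every fold use the copula density

$$
\hat c_n(u)=1+\cos(2\pi nu_1)(2u_2-1).
$$

Integration gives $\sup|\hat C_n-C|\le1/(8\pi n)$, so (G3) holds as printed. However, $\hat v_{\{1\}}(x)=\frac12+\frac16\cos(2\pi nx_1)$, while the other conditional means are exact. The scores are i.i.d. and uniformly bounded, with mean $\frac1{12}+\frac12\cdot\frac1{72}$. Hence $\hat\Psi_2\to\Psi_2+\frac1{144}$ in probability, whatever $M$ and $B$ are.

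*Example B: a fixed budget.* Use the true sampler. Each permutation contributes $(r-e)(r-e')$, where $r=x_2-\frac12$ and $e,e'$ are independent centered errors of variance $1/(6B)$. Its conditional variance is $r^2/(3B)+1/(36B^2)$. The scores are i.i.d., so the limiting variance is

$$
\frac1{180}+\frac{B+1}{36MB^2}>\sigma_2^2 .
$$

*Example C: a fitted predictor.* Replace $f$ throughout the estimator by $\hat f_n=(1+n^{-1/3})f$, which satisfies (G2), and use exact conditional means. Every score is multiplied by $(1+n^{-1/3})^2$. Thus $\sqrt n(\hat\Psi_2-\Psi_2)=n^{1/6}/6+O_P(1)$.

*Example D: shared permutations.* Take $f(x)=(x_1-\frac12)(x_2-\frac12)$, exact conditional means and equal folds. Let all observations in a fold share one list of $M$ permutations, with $M$ fixed and independent lists across folds. A permutation contributes $f^2$ if feature 1 comes first, and $0$ otherwise. So $\hat\Psi_2$ converges in law to $\operatorname{Bin}(KM,\frac12)/(144KM)$ and is inconsistent.

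## 6 Discussion and Limitations

*Scope.* Theorem 1 gives the full conclusion of the original theorem for every fixed $K\ge2$, without a density or a bounded predictor. It departs from the printed hypotheses in the form of the nuisance rate and in the explicit condition on simulation error. Examples A and B show that the printed hypotheses fail on each count.

*Fitted components.* Like Gnasso (2026), we assume the nuisance rate and do not establish it for a particular vine estimator. Example A concerns the printed condition and says nothing against any such estimator. If the predictor is trained on separate data and then held fixed, the results apply conditionally to the importance of that predictor.

## References

Aas, K., Jullum, M., and Løland, A. (2021). Explaining individual predictions when features are dependent: More accurate approximations to Shapley values. *Artificial Intelligence*, 298:103502.

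Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21:C1–C68.

Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.

Covert, I., Lundberg, S., and Lee, S.-I. (2020). Understanding global feature contributions with additive importance measures. *Advances in Neural Information Processing Systems*, 33.

Gnasso, A. (2026). Semiparametric inference for conditional Shapley feature importance. arXiv:2609.10313.

Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.

Kennedy, E. H., Balakrishnan, S., and G'Sell, M. (2020). Sharp instruments for classifying compliers and generalizing causal effects. *Annals of Statistics*, 48:2008–2030.

Owen, A. B. and Prieur, C. (2017). On Shapley value for measuring importance of dependent inputs. *SIAM/ASA Journal on Uncertainty Quantification*, 5:986–1002.

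Reyero Lobo, A., Neuvial, P., and Thirion, B. (2025). Conditional feature importance revisited: Double robustness, efficiency and inference. arXiv:2501.17520.

Shapley, L. S. (1953). A value for $n$-person games. In *Contributions to the Theory of Games II*, pages 307–317. Princeton University Press.

Williamson, B. D. and Feng, J. (2020). Efficient nonparametric statistical inference on population feature importance using Shapley values. *International Conference on Machine Learning*. arXiv:2006.09481.

Williamson, B. D., Gilbert, P. B., Carone, M., and Simon, N. (2021). Nonparametric variable importance assessment using machine learning techniques. *Biometrics*, 77:9–22.

Williamson, B. D., Gilbert, P. B., Simon, N. R., and Carone, M. (2023). A general framework for inference on algorithm-agnostic variable importance. *Journal of the American Statistical Association*, 118:1645–1658. Condition labels follow arXiv:2004.03683.

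Zhang, L. and Janson, L. (2020). Floodgate: inference for model-free variable importance. arXiv:2007.01283.

Zhao, Y. and Williamson, B. D. (2026). Bridging extrinsic and intrinsic variable importance. arXiv:2608.00247.

# Supplementary Materials

Section S1 proves Theorem 1 from (1)–(3) and does not rely on any other result of this paper. Sections S2–S4 prove the extensions.

## S1 Proof of Theorem 1

Put $G_i=g(X_i)$ and $D=W-G$. Define a Euclidean norm on $\mathbb R^n$ by

$$
N(z)^2=\frac1n\Bigl(\sum_iz_i\Bigr)^2+\frac1n\sum_iz_i^2 .
$$

Write $z^{(k)}$ for $z$ with its coordinates outside $\mathcal I_k$ set to zero. The conditional bounds for fold $k$ are made on the event that $\varepsilon_k$ and $\nu_k$ are finite and the inequality of Assumption 3 holds. This event depends only on the training data, and its probability tends to one.

*Step 1: Pythagoras.* The residual $f-v_S$ is orthogonal to every square-integrable function of $x_S$, so

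$$
\|f-\hat v_S^{-k}\|^2-\|f-v_S\|^2=\|\hat v_S^{-k}-v_S\|^2\in[0,\varepsilon_k^2].
$$

For $i\in\mathcal I_k$, (1) and (2) express $\mathbb E_kD_i$ as a difference of two weighted averages of these numbers. Also by (2), $W_i-\hat g_k(X_i)$ is conditionally orthogonal to $(\hat g_k-g)(X_i)$. Therefore

$$
|\mathbb E_kD_i|\le\varepsilon_k^2,\qquad
\mathbb E_kD_i^2=\|\hat g_k-g\|^2+\nu_k\le L^2\varepsilon_k^2+\nu_k. \tag{S1}
$$

*Step 2: one expectation.* The $D_i$ with $i\in\mathcal I_k$ are conditionally i.i.d. Expanding the square gives

$$
\mathbb E_kN(D^{(k)})^2
=\frac{n_k(n_k-1)}n(\mathbb E_kD_i)^2+\frac{2n_k}n\,\mathbb E_kD_i^2
\le n(\mathbb E_kD_i)^2+2\,\mathbb E_kD_i^2. \tag{S2}
$$

By (S1) and Assumptions 2 and 4, this is $o_P(1)$. Whenever $Z\ge0$ and $\mathbb E_kZ=o_P(1)$, Markov's inequality and bounded convergence give

$$
\mathbb P(Z>t)\le\mathbb E\min\{1,\mathbb E_kZ/t\}\to0\qquad(t>0). \tag{S3}
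$$

Hence $N(D)\le\sum_{k=1}^KN(D^{(k)})=o_P(1)$.

*Step 3: conclusion.* By the definition of $N$, and because $\operatorname{sd}$ is a seminorm,

$$
\sqrt n\,|\hat\Psi_j-\bar G|\le N(D),\qquad
|\hat\sigma_j-\operatorname{sd}(G)|\le\operatorname{sd}(D)\le N(D).
$$

The $G_i$ are i.i.d. with mean $\Psi_j$ and variance $\sigma_j^2$. The central limit theorem gives $\sqrt n(\bar G-\Psi_j)\xrightarrow{d}\mathcal N(0,\sigma_j^2)$, and the law of large numbers gives $\operatorname{sd}(G)\xrightarrow{P}\sigma_j$. Both parts of (4) follow. ∎

## S2 Proof of Theorem 2

By Step 3 above, it suffices to show that $N(D^{(k)})=o_P(1)$. Call a conditionally i.i.d. family $(\xi_i)_{i\in\mathcal I_k}$ *negligible* if $N(\xi^{(k)})=o_P(1)$. Fixed linear combinations of negligible families are negligible. By (S3), either of the following conditions suffices:

- **(a)** $\mathbb E_k\xi_i=0$ and $\mathbb E_k\xi_i^2=o_P(1)$, by the expansion (S2).
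- **(b)** $\sqrt n\,\mathbb E_k|\xi_i|=o_P(1)$, because $N(z)\le\sqrt{2/n}\sum_i|z_i|$.

The family $W_i-\hat g_k(X_i)$ satisfies (a). The function $\hat g_k-g$ is a fixed linear combination, over $S$, of the functions $h^2-2h(f-v_S)$ with $h=\hat v_S^{-k}-v_S$.

Fix $S$. Put $f_1=f\mathbf 1\{|f|\le n^{1/4}\}$, $f_2=f-f_1$ and $r_l=f_l-\mathbb E[f_l\mid X_S]$. Then

$$
f-v_S=r_1+r_2,\qquad |r_1|\le2n^{1/4},\qquad \|r_2\|\le\|f_2\|\le n^{-1/4}\|f^2\|.
$$

The function $hr_1$ has mean zero and second moment at most $4\sqrt n\,\varepsilon_k^2=o_P(1)$, so it satisfies (a). The remaining part satisfies (b), since by Cauchy–Schwarz

$$
\sqrt n\int|h^2-2hr_2|\,dP\le\sqrt n\,\varepsilon_k^2+2n^{1/4}\varepsilon_k\|f^2\|=o_P(1).\qquad∎
$$

## S3 Proof of Proposition 1

*Part (i).* All conditional means and batch averages of $f$ lie in $[-M_f,M_f]$. Thus

$$
|(f-\hat v_S^{-k})^2-(f-v_S)^2|\le4M_f|\hat v_S^{-k}-v_S|,
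$$

and summing in (1) gives $L=8M_f$. Given the data, $W_i$ is an average of $M$ independent terms bounded by $8M_f^2$ in absolute value. This gives the bound on $\nu_k$.

*Part (ii).* Under (G1), the joint density is bounded below on its support and the marginal densities are bounded above. Hence $c\ge c_0$ almost everywhere on $\{c>0\}$, for some $c_0>0$. The fitted law has density $\ell=(\hat c_k/c)\circ F$ with respect to $P$, where $F$ applies the marginal distribution functions coordinatewise. So

$$
\|\ell-1\|^2=\int_{c>0}\frac{(\hat c_k-c)^2}{c}\le c_0^{-1}\|\hat c_k-c\|_{L^2[0,1]^p}^2 .
$$

Let $Q$ and $\hat Q$ be the true and fitted conditional laws at $x_S$. For almost every $x_S$, Bayes' formula gives $\int_A\ell\,dQ=\hat Q(A)\int\ell\,dQ$ for all Borel sets $A$. This remains true when $\int\ell\,dQ=0$. Consequently

$$
|Q(A)-\hat Q(A)|=\Bigl|\int(\mathbf 1_A-\hat Q(A))(1-\ell)\,dQ\Bigr|\le\int|1-\ell|\,dQ .
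$$

Taking the supremum over $A$ and applying Jensen's inequality gives $\|d_S^{-k}\|\le\|\ell-1\|$. Since $|\hat v_S^{-k}-v_S|\le2M_f\,d_S^{-k}$, both claims hold with $\kappa=c_0^{-1/2}$.

*Part (iii).* The scores are bounded and conditionally i.i.d. within folds. For $q=1,2$, the average $n^{-1}\sum_{i\in\mathcal I_k}(W_i^q-\mathbb E_kW_i^q)$ therefore has mean square $O(1/n)$. By (S1), (2) and part (i),

$$
\mathbb E_kW_i=\Psi_j+o_P(1),\qquad
\mathbb E_kW_i^2=\|\hat g_k\|^2+\nu_k=\|g\|^2+\nu_k+o_P(1).
$$

Substituting into $\hat\sigma_j^2=n^{-1}\sum_iW_i^2-\bar W^2$ gives the expansion. Since $\nu_k\ge0$ and $n_k\asymp n$, consistency for $\sigma_j^2$ forces $\nu_k=o_P(1)$ for every $k$. ∎

## S4 Proof of Theorem 3

*Step 1: coupling.* Pair each of the $2MB$ draws used in $W_i$ with a draw from the corresponding true conditional law. Use the maximal coupling, under which two draws differ with probability equal to the total-variation distance between their laws. Make the pairs independent given the data and the permutations.

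Let $G_i^\circ$ be the score computed from the true draws and the same permutations. Given all the data, the $G_i^\circ$ are independent, and the law of $G_i^\circ$ depends only on $X_i$ and has mean $g(X_i)$. Unconditionally they are therefore i.i.d., with a law that does not depend on $n$, mean $\Psi_j$ and variance $\sigma_j^2+\tau_B^2/M$.

*Step 2: transfer.* Given the data outside fold $k$, the differences $D_i=W_i-G_i^\circ$ with $i\in\mathcal I_k$ are i.i.d. They have the same mean as in (S1), are bounded by $16M_f^2$ in absolute value, and vanish unless some pair of draws differs. A union bound gives

$$
|\mathbb E_kD_i|\le\varepsilon_k^2,\qquad
\mathbb E_kD_i^2\le(16M_f^2)^2\cdot2MB\,\eta_k=o_P(1).
$$

Steps 2 and 3 of Section S1 now apply with $G^\circ$ in place of $G$. The limiting variance is positive, so coverage follows from Slutsky's lemma. ∎
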